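# How Many Labels Does the Oracle Save? A Sharp Bound for Mondrian and Oblique Random Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression tree that is built before any labels are seen can be trained with an optimal number of labels in each leaf. This oracle allocation is known to improve on random sampling, but no minimum size of the improvement was known. We determine it for Mondrian Trees. When the covariates lie on a $k$-dimensional manifold and the tree is deep, the oracle matches random sampling with at most a fraction $(\pi/4)^k$ of the labels. The constant is the best possible, and a rule that reads no labels already achieves it. The result rests on a new geometric inequality. The volume $V$ of the typical cell of any stationary Poisson hyperplane or STIT tessellation of $\mathbb R^k$ satisfies $(E\sqrt V)^2\le(\pi/4)^k\,EV$, with equality exactly when there are $k$ cut directions. For log-concave covariates we also prove a version that holds at every lifetime.

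## 1 Introduction

In this paper we ask how much can be gained by choosing which points to label for a purely random tree. Goetz, Tewari and Zimmerman [6] showed that a leaf with probability $p_j$ and label variance $\sigma_j^2$ should receive labels in proportion to $\sqrt{p_j}\,\sigma_j$. They proved that this oracle beats random sampling. They also observed that the advantage can be small or zero for a given tree, and can be large when the variances differ.

Our question concerns the other factor, $\sqrt{p_j}$. A random tree has leaves of very unequal sizes, so the oracle has something to exploit even when the noise is constant and the covariates are uniform. *How much does it save in the least favourable case, and which case is that?*

One case is a short calculation. If the covariates fill a cube of dimension $k$, a typical Mondrian leaf is a box with independent exponential sides. Each side multiplies the number of labels needed by $\Gamma(3/2)^2=\pi/4$. This calculation breaks down when the features satisfy constraints or the cuts are oblique. The leaves then meet the data in general polytopes, and no product formula is available.

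We show that the box is the worst case. For every arrangement of cut directions in intrinsic dimension $k$, the limiting fraction $g$ of labels needed satisfies

$$\frac\pi4\Big(\frac4{4+\pi}\Big)^{k-1}\le g\le\Big(\frac\pi4\Big)^{k}.$$

The two bases are about $0.560$ and $0.785$. So the saving is always exponential in the intrinsic dimension, and neither bound depends on the ambient dimension.

The argument is developed in three steps. First we prove a sharp inequality for log-concave functions (Lemma 4.1), which gives a bound at every lifetime (Theorem 4.3). Second we pass to deep trees and identify the extremal directions (Theorem 5.1 and Corollary 5.2). Finally we compute the limiting variance terms of random sampling, of the oracle and of a label-free algorithm (Theorem 5.3). All proofs are in the appendix.

## 2 Setting and background

We use the pool setting of [6]. Labels follow $Y=f(X)+\sigma(X)\epsilon$, where $X\in[0,1]^d$ and $\epsilon$ is independent of $X$ with mean 0 and variance 1. The law $P_X$ is known and the pool is unlimited. A tree with leaves $I_j$ is drawn independently of the data and predicts the average label in each leaf. Write $p_j=P_X(I_j)$ and $\sigma_j^2=\operatorname{Var}(Y\mid X\in I_j)$. Sums over $j$ run over the leaves of positive mass.

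The quadratic risk is a bias term, which does not depend on the sampling, plus a variance term. If $n_j$ points are drawn at random within leaf $j$, the variance term is $\sum_jp_j\sigma_j^2/n_j$. For a budget $n$ its minimum is

$$\frac1n\Big(\sum_j\sqrt{p_j}\,\sigma_j\Big)^2,$$

attained by the oracle [6, Theorem 4.4]. As in [6] we allow fractional $n_j$. Rounding up costs at most one label per leaf, which is negligible in the regime of Section 5.

Our trees are Mondrian Trees [18] with lifetime $\lambda$, and $K_\lambda$ is the number of leaves of positive mass. We need two of their properties [11].

* **Leaf of a point.** The leaf $I(x)$ containing $x$ is distributed as $x+B/\lambda$ intersected with the root box. Here $B=\prod_{i\le d}[-E_i,E_i']$, and the $E_i,E_i'$ are independent standard exponentials.
* **Markov property.** Given the tree at lifetime $\tau<\lambda$, its leaves are refined by independent Mondrian Trees of lifetime $\lambda-\tau$.

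For a finite measure $\nu$ and a nonnegative function $\phi$ of a leaf,

$$E\sum_{j:\,\nu(I_j)>0}\phi(I_j)=\int E\Big[\frac{\phi(I(x))}{\nu(I(x))}\Big]\nu(dx).\tag{1}$$

The *Poisson grid* cuts each axis of $\mathbb R^d$ at the points of an independent Poisson process of rate $\lambda$. Its cell at $x$ is also distributed as $x+B/\lambda$. By (1), the tree and the grid have the same expected number of cells of positive mass, and the same value of

$$S_\lambda(\nu)=E\sum_j\sqrt{\nu(I_j)}.$$

We use the grid to define $S_\lambda$ for every compactly supported $\nu$. It is invariant under translations.

A measure is *log-concave* if it has a log-concave density on some affine subspace. We use Prékopa's theorem [16]: integrating out variables of a log-concave function gives a log-concave function. Products, minima, positive powers and suprema over some of the variables also preserve log-concavity.

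## 3 Related work on allocation and random cells

The oracle is a form of Neyman allocation [13]. For Lipschitz regression with constant Gaussian noise, active learning cannot improve the minimax rate [3], so the constant is the quantity at stake. Gains from unequal noise are studied in [4, 5, 6]. O'Reilly and Tran introduced stochastic geometry into the study of these trees. They showed that oblique (STIT [12]) trees with finitely many directions are sections of Mondrian Trees [14], and obtained rates in the intrinsic dimension under random sampling [15].

The extremal results we know for the moments of the typical cell volume $V$ concern integer orders. Mecke [9] showed that isotropic directions minimize them at fixed hyperplane intensity. The ratio $EV^2/(EV)^2$ is a multiple of the volume product of a zonoid. By Reisner's theorem [17] it is at least $2^k$, with equality for $k$ directions (see [19, 20]). These results give no upper bound on $g=(E\sqrt V)^2/EV$, for which we know of no earlier general estimate beyond Jensen's $g\le1$. In the other direction, the Hölder and Blaschke–Santaló inequalities give $g\ge\pi^{-k+o(k)}$. We raise this base from $0.318$ to $0.560$.

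The closest result at a fixed lifetime is the bound of Leinster and Meckes [8] on the magnitude of convex sets in $\ell_1^d$. For a log-concave $P_X$ it implies $1/E\sum_jp_j^2\le EK_{\lambda/2}$. Meckes [10] recovered Reisner's inequality from their bound in the large scale limit. Theorem 4.3 is a counterpart for the exponent $1/2$.

We take from Gordon, Meyer and Reisner [7] the plan of inducting over sections and comparing a log-concave function with an exponential. Second moments come with such a function, built from the probability that two points share a cell. The square root has no two-point formula of this kind, and Lemma 4.1 supplies a replacement.

## 4 The saving at a fixed lifetime

### 4.1 Adding one direction of cuts

We first compare three quantities attached to a family of cells. Think of $\omega$ as describing a cell and of $F(t,\omega)$ as the weighted mass of its slice at height $t$.

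**Lemma 4.1.** *Let $F\ge0$ be log-concave on $\mathbb R\times\mathbb R^N$. Put $V_-(t,\omega)=\int_{-\infty}^tF(u,\omega)\,du$ and $V_+(t,\omega)=\int_t^\infty F(u,\omega)\,du$, and assume that $V(\omega)=V_-+V_+$ is finite. Define*

$$S=\int\sqrt V\,d\omega,\qquad T=\iint\sqrt F\,dt\,d\omega,\qquad D=\iint\big(\sqrt{V_-}+\sqrt{V_+}-\sqrt V\big)\,dt\,d\omega .$$

*If $0<S<\infty$, then*

$$\frac2{4+\pi}\,T^2\le DS\le\frac\pi8\,T^2.$$

The upper bound is attained by $F=e^{-2\omega}\mathbf 1(0<t<\omega)$. In our application $D$ is the rate at which $S$ grows as cuts are added in one direction, while $T$ does not change. The lemma therefore bounds the derivative of $S^2$ by constants.

**Proposition 4.2.** *Let $\nu$ be a finite, compactly supported, log-concave measure on $\mathbb R^d$, and suppose $x_d$ is not constant on its support. Let $\nu^-$ be its image when $x_d$ is dropped, and write $\nu=\int\nu_t\otimes\delta_t\,dt$. With $T=\int S_\lambda(\nu_t)\,dt$,*

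$$\frac4{4+\pi}\,\lambda T^2\le S_\lambda(\nu)^2-S_\lambda(\nu^-)^2\le\frac\pi4\,\lambda T^2 .$$

### 4.2 Log-concave covariates

For a compact convex set $A\subset\mathbb R^d$ let

$$N_A(\lambda)=\sum_{J\subseteq\{1,\dots,d\}}\lambda^{|J|}\operatorname{vol}_{|J|}(A_J),$$

where $A_J$ is the projection of $A$ onto the coordinates in $J$ and the empty set contributes 1. The coefficients are the $\ell_1$ intrinsic volumes used in [8, 10]. This polynomial counts leaves, and it obeys a recursion that parallels Proposition 4.2.

**Theorem 4.3.** *Let $P_X$ be log-concave with support $A\subseteq[0,1]^d$, of any dimension. For every $\lambda>0$ we have $EK_\lambda=N_A(\lambda)$, and the tree of lifetime $\lambda$ satisfies*

$$\Big(E\sum_j\sqrt{p_j}\Big)^2\le EK_{\pi\lambda/4}.$$

*In every dimension, $\pi/4$ is the smallest constant for which this holds.*

Suppose all $\sigma_j\le\bar\sigma$. Proportional allocation $n_j=np_j$ has expected variance term at most $\bar\sigma^2EK_\lambda/n$, with equality if all $\sigma_j=\bar\sigma$. The allocation $n_j=n\sqrt{p_j}/S_\lambda(P_X)$ spends $n$ labels on average, and its expected variance term is at most $\bar\sigma^2EK_{\pi\lambda/4}/n$. It keeps the bias of the deeper tree and has the variance bound of a shallower one.

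**Remark.** Some assumption on $P_X$ is needed. For equal atoms at 0 and 1, the left side is $1+2(\sqrt2-1)\lambda+O(\lambda^2)$, and $2(\sqrt2-1)>\pi/4$.

## 5 The saving for deep trees

### 5.1 The extremal cut directions

Let $U$ be a $d\times k$ matrix with rows $u_1,\dots,u_d$. If the features are $x=Uz$, then a cut in feature $i$ is a hyperplane in $z$ with normal $u_i$. Define

$$V_U=\operatorname{vol}_k\{z:Uz\in B\},\qquad s(U)=EV_U^{-1/2},\qquad\gamma(U)=EV_U^{-1}=\sum_{|J|=k}|\det U_J|,\tag{2}$$

where $U_J$ consists of the rows in $J$. The last identity is classical and is rederived in the appendix. When $U$ has rank $k$ we put

$$g(U)=s(U)^2/\gamma(U).$$

The set in (2) is the cell containing the origin in a Poisson hyperplane tessellation. Its volume has the size-biased law of the typical cell volume $V$ [20, Theorem 10.4.1]. Hence $g(U)=(E\sqrt V)^2/EV$.

**Theorem 5.1.** *For every $d\times k$ matrix $U$ of rank $k\ge1$,*

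$$\frac\pi4\Big(\frac4{4+\pi}\Big)^{k-1}\le g(U)\le\Big(\frac\pi4\Big)^k.$$

*Equality holds on the right if and only if the nonzero rows of $U$ lie on exactly $k$ lines through the origin.*

The bounds do not involve $d$, so they extend to a continuum of directions. Let $\mu$ be a finite measure on the unit sphere whose support spans $\mathbb R^k$. Take the hyperplanes $\{z:\langle u,z\rangle=t\}$, where $(u,t)$ runs over a Poisson process of intensity $\mu\otimes dt$. The STIT tessellation with the same hyperplane measure has the same typical cell [15, Section 2.3].

**Corollary 5.2.** *For each of these tessellations, $(E\sqrt V)^2/EV$ satisfies both bounds of Theorem 5.1. Equality holds on the right if and only if $\mu$ is supported on $k$ lines through the origin.*

### 5.2 A querying algorithm that reads no labels

Let $M\subseteq[0,1]^d$ be either a compact convex set of dimension $k\geq1$, or a compact $k$-dimensional $C^1$ submanifold without boundary. Let the columns of $U_x$ be an orthonormal basis of the tangent space at $x$. Put

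$$g(x)=g(U_x),\qquad m(dx)=\gamma(U_x)\operatorname{vol}_k(dx).$$

Neither depends on the choice of basis. When $M$ is convex, $g(x)$ is constant and $m$ is a multiple of volume.

---

**Algorithm 1:** Volume corrected querying

**Input:** Leaves $I_j$, the law $P_X$ on $M$, and a label budget $n$.

**Output:** The points to label.

1. For each leaf with $p_j>0$, compute $v_j=m(I_j)$.
2. Set $n_j=n\,\dfrac{p_j/\sqrt{v_j}}{\sum_ip_i/\sqrt{v_i}}$.
3. Query $n_j$ pool points drawn at random from leaf $j$.

---

Let $R_{\rm rand}$, $R_{\rm orc}$ and $R_{\rm alg}$ be the variance terms of random sampling, the oracle and Algorithm 1, each averaged over the tree. Under random sampling, a leaf with no labels predicts 0.

**Theorem 5.3.** *Suppose $P_X$ has a continuous positive density $\rho$ with respect to $m$, and that $f$ and $\sigma$ are continuous on $M$. If $\lambda\to\infty$ and $n/\lambda^k\to\infty$, then*

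$$\frac n{\lambda^k}R_{\rm rand}\to\int\sigma^2\,dm,\qquad\frac n{\lambda^k}R_{\rm orc}\to\Big(\int\sigma\sqrt{g\rho}\,dm\Big)^2,$$

$$\frac n{\lambda^k}R_{\rm alg}\to\int\sqrt g\,\rho\,dm\int\sqrt g\,\sigma^2\,dm .$$

The usual lifetime $\lambda\asymp n^{1/(k+2)}$ meets these conditions. Combining the two theorems answers our question.

**Corollary 5.4.** *Under the conditions of Theorem 5.3, if $\sigma$ is not identically zero on $M$, then*

$$\lim\frac{R_{\rm orc}}{R_{\rm rand}}\le\lim\frac{R_{\rm alg}}{R_{\rm rand}}\le\Big(\frac\pi4\Big)^k.$$

*The first limit equals $(\pi/4)^k$ if and only if $\sigma^2$ is proportional to $\rho$ and almost every $U_x$ satisfies the equality condition of Theorem 5.1. If $M$ is convex, the second limit equals $g$ for every $\rho$ and $\sigma$.*

The three methods have the same bias, and their variance terms are asymptotically proportional to $1/n$. Each limit is therefore the fraction of labels needed to match random sampling.

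## 6 Examples

For uniform covariates on $[0,1]^k$ with constant noise, both limits in Corollary 5.4 equal $(\pi/4)^k$. Now take $k=2$ and add the redundant feature $(x_1+x_2)/2$. There are three cut directions, and the leaves meet the data in polygons with three to six sides. Theorem 5.1 shows that the fraction of labels needed drops strictly below $(\pi/4)^2$. The table gives the two bounds on $g$, rounded.

| Intrinsic dimension $k$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Upper bound (attained) | 0.785 | 0.617 | 0.299 | 0.089 |
| Lower bound | 0.785 | 0.440 | 0.077 | 0.004 |

These figures describe deep trees, and they measure labels at equal risk. If the budget is instead held fixed and the lifetime is retuned in a risk of the form $a\lambda^{-2}+b\lambda^k/n$, the risk is multiplied by $g^{2/(k+2)}$. This factor stays bounded away from zero as $k$ grows.

## 7 Conclusion and further directions

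For a deep Mondrian Tree, choosing where to label saves a factor that is exponential in the intrinsic dimension, even when the noise offers nothing to exploit. The least saving occurs when the leaves meet the data in parallelotopes. The guaranteed saving comes from the unequal leaf sizes, so it can be obtained without a first stage of labels.

Two geometric questions remain open. We do not know the smallest value of $g$ for $k\ge2$, and isotropic directions are a natural candidate. We also do not know whether $k$ directions maximize $EV^p/(EV)^p$ for every $p\in(0,1)$, which would cover losses other than the quadratic. Our proof uses a symmetry of the arcsine law that is special to $p=1/2$.

## 8 Appendix

### 8.1 Proof of Lemma 4.1

Draw $\omega$ with density $\sqrt V/S$. Given $\omega$, let $Q$ be the quantile function of the log-concave density $\varphi=F(\cdot,\omega)/V(\omega)$, and let $q=Q'=1/\varphi(Q)$. The function $1/q$ is concave on $(0,1)$, because its derivative $(\log\varphi)'(Q)$ is nonincreasing (see also [2]).

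Put $\kappa(y)=\sqrt y+\sqrt{1-y}-1$. The substitution $t=Q(y)$ gives

$$\frac TS=E\int_0^1\sqrt q\,dy,\qquad\frac DS=E\int_0^1\kappa q\,dy.\tag{3}$$

**The lower bound.** With $y=\sin^2\theta$ we have $dy=\big((\sin\theta+\cos\theta)^2-1\big)\,d\theta$, so

$$\int_0^1\frac{dy}{\kappa(y)}=\int_0^{\pi/2}(\sin\theta+\cos\theta+1)\,d\theta=\frac{4+\pi}2.$$

Cauchy–Schwarz in $(\omega,y)$ gives $(T/S)^2\le\frac{4+\pi}2\,D/S$, as required.

**The upper bound.** Let $r\in(0,1)$ be independent of $\omega$, with $P(r\le z)=\sqrt z$. For $\alpha\in(0,1)$ define

$$G_\alpha=Q\big(1-(1-\alpha)r\big)-Q(\alpha r).$$

This is the length that remains when a fraction $r$ of the mass is trimmed from the two ends in the proportions $\alpha$ and $1-\alpha$.

*Step 1: the mean of $G_\alpha$ recovers $D$.* We have $G_\alpha=\int_0^1 q(y)\mathbf 1\big(r<\min\{\frac y\alpha,\frac{1-y}{1-\alpha}\}\big)\,dy$. Also

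$$\int_0^1\sqrt{\min\Big\{\frac y\alpha,\frac{1-y}{1-\alpha}\Big\}}\,d\alpha=\int_y^1\sqrt{\frac y\alpha}\,d\alpha+\int_0^y\sqrt{\frac{1-y}{1-\alpha}}\,d\alpha=2\kappa(y).$$

By (3),

$$\int_0^1EG_\alpha\,d\alpha=\frac{2D}S.\tag{4}$$

*Step 2: $G_\alpha$ has a log-concave tail.* Fix $\alpha$. For $x\ge0$ let

$$W(x,\omega)=\sup_t\,\min\Big\{\frac{V_-(t,\omega)}\alpha,\frac{V_+(t+x,\omega)}{1-\alpha}\Big\}.$$

The functions $V_\pm$ are jointly log-concave by Prékopa's theorem, so $W$ is jointly log-concave. The minimum is at most $V_-(t,\omega)+V_+(t+x,\omega)$, so $W\le V$.

The minimum is at least $rV$ exactly when $t\ge Q(\alpha r)$ and $t+x\le Q(1-(1-\alpha)r)$. Such a $t$ exists exactly when $G_\alpha\ge x$. Hence

$$\{rV<W\}\subseteq\{G_\alpha\ge x\}\subseteq\{rV\le W\},$$

and $P(G_\alpha\ge x\mid\omega)=\sqrt{W/V}$. The factor $\sqrt V$ cancels against the density of $\omega$, leaving

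$$P(G_\alpha\ge x)=\frac1S\int\sqrt{W(x,\omega)}\,d\omega.$$

This is log-concave in $x\ge0$, again by Prékopa's theorem.

We now use the classical comparison with an exponential [1]. The tail is log-concave and tends to zero, so $c=EG_\alpha$ is finite. The function $\log P(G_\alpha\ge x)+x/c$ is concave and vanishes at 0. So $\Delta(x)=P(G_\alpha\ge x)-e^{-x/c}$ is nonnegative up to some $x_0\in[0,\infty]$ and negative afterwards. Since $\int_0^\infty\Delta=0$, we have $x_0>0$ and

$$E\sqrt{G_\alpha}-\frac{\sqrt{\pi c}}2=\frac12\int_0^\infty\big(x^{-1/2}-x_0^{-1/2}\big)\Delta(x)\,dx\ge0.$$

That is,

$$EG_\alpha\le\frac4\pi\big(E\sqrt{G_\alpha}\big)^2.\tag{5}$$

*Step 3: the mean of $\sqrt{G_\alpha}$ is controlled by $T$.* Fix $\omega$. Write

$$G_\alpha=(1-r)\,\bar q(\alpha,r),\qquad\bar q(\alpha,r)=\int_0^1q\big(r\alpha+(1-r)\beta\big)\,d\beta.$$

Since $\int_0^1\sqrt{(1-r)/r}\,dr=\pi/2$, Cauchy–Schwarz gives

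$$E\big[\sqrt{G_\alpha}\mid\omega\big]^2=\Big(\frac12\int_0^1\sqrt{\frac{1-r}r}\sqrt{\bar q}\,dr\Big)^2\le\frac\pi8\int_0^1\sqrt{\frac{1-r}r}\,\bar q(\alpha,r)\,dr.$$

Integrate over $\alpha$. Exchanging $\alpha$ and $\beta$ shows that $\int_0^1\bar q(\alpha,r)\,d\alpha$ is unchanged by $r\mapsto1-r$. We may therefore replace the weight $\sqrt{(1-r)/r}$ by its symmetrization $1/\big(2\sqrt{r(1-r)}\big)$.

For fixed $\alpha,\beta$ put $a=1/q(\alpha)$ and $b=1/q(\beta)$. Concavity of $1/q$ gives

$$\int_0^1\frac{q(r\alpha+(1-r)\beta)}{\sqrt{r(1-r)}}\,dr\le\int_0^1\frac{dr}{\sqrt{r(1-r)}\,\big(ra+(1-r)b\big)}=\frac\pi{\sqrt{ab}}=\pi\sqrt{q(\alpha)q(\beta)}.$$

Consequently

$$\int_0^1E\big[\sqrt{G_\alpha}\mid\omega\big]^2\,d\alpha\le\frac{\pi^2}{16}\Big(\int_0^1\sqrt q\,dy\Big)^2.$$

Minkowski's integral inequality in $L^2(d\alpha)$ and (3) now yield

$$\Big(\int_0^1\big(E\sqrt{G_\alpha}\big)^2d\alpha\Big)^{1/2}\le\frac\pi4\cdot\frac TS.\tag{6}$$

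Combining (4), (5) and (6) gives $2D/S\le\frac\pi4(T/S)^2$, which is the upper bound. ∎

### 8.2 Proof of Proposition 4.2

Keep the rates $\lambda_i=\lambda$ for $i<d$, and give the last axis of the grid the rate $\lambda_d=\theta$. Let $S(\theta)$ be the expected sum of the square roots of the cell masses. Then $S(0)=S_\lambda(\nu^-)$ and $S(\lambda)=S_\lambda(\nu)$.

For $\theta>0$, the cells $\prod_i[a_i,b_i]$ have intensity

$$w(\omega)=\prod_i\lambda_i^2e^{-\lambda_i(b_i-a_i)}\mathbf 1(a_i<b_i),\qquad\omega=(a,b)\in\mathbb R^{2d}.$$

Define

$$F(t,\omega)=w(\omega)^2\,\mathbf 1(a_d\le t\le b_d)\;\nu_t\Big(\prod_{i<d}[a_i,b_i]\Big).$$

Choose affine coordinates $(z,t)$ on the affine hull of the support, with $t=x_d$. The last factor is then the integral over $z$ of a log-concave density times the indicator of a convex set in $(z,t,\omega)$. So $F$ is log-concave.

We identify the three quantities of Lemma 4.1.

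* The quantity $S$ equals $S(\theta)$, because $\sqrt V$ is $w$ times the square root of the cell mass.
* The quantity $T$ equals $\int S_\lambda(\nu_t)\,dt$ for every $\theta$, because $\iint_{a\le t\le b}\theta^2e^{-\theta(b-a)}\,da\,db=1$.
* The quantity $D$ is the expected increase of the sum caused by one extra cut $\{x_d=t\}$, integrated over $t$.

We claim that $D=S'(\theta)$. Let $\ell$ be the length of the range of $x_d$ on the support. Let $c_i$ be the expected sum when exactly $i$ independent uniform cuts fall in that range. Then $c_i\le\sqrt{i+1}\,c_0<\infty$, and $S(\theta)=Ec_L$ with $L$ Poisson of mean $\theta\ell$. Thus $S$ is smooth on $[0,\infty)$ and $S'(\theta)=\ell\,E(c_{L+1}-c_L)=D$.

Lemma 4.1 now gives $\frac4{4+\pi}T^2\le(S^2)'(\theta)\le\frac\pi4T^2$. Integrate over $0<\theta<\lambda$. ∎

### 8.3 Proof of Theorem 4.3

Let $\nu$ be any nonzero finite log-concave measure with compact support $A\subset\mathbb R^d$ and total mass $|\nu|$. We show by induction on $d$ that the expected number of cells of positive mass is $N_A(\lambda)$, and that

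$$S_\lambda(\nu)^2\le|\nu|\,N_A(\pi\lambda/4).$$

Both statements are trivial for $d=0$. If $x_d$ is constant on $A$, dropping it changes none of these quantities.

Otherwise $\nu^-$ is log-concave, and its support is the projection $A^-$ of $A$. For $t$ interior to the range of $x_d$, the measure $\nu_t$ is log-concave and its support is the slice $A^t$. Separating the sets $J$ that contain $d$ and applying Fubini's theorem gives

$$N_A(\lambda)=N_{A^-}(\lambda)+\lambda\int N_{A^t}(\lambda)\,dt,\tag{7}$$

where the integral is over that range.

Consider a cell of positive $\nu^-$ mass in the grid of the first $d-1$ axes. By log-concavity, the $t$ for which it has positive $\nu_t$ mass form an interval. Almost surely, each cut of the last axis within this interval adds one cell of positive mass, and the other cuts add none. So the expected count also satisfies (7), which proves the first statement.

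For the second statement, induction and Cauchy–Schwarz give

$$\Big(\int S_\lambda(\nu_t)\,dt\Big)^2\le\Big(\int\sqrt{|\nu_t|\,N_{A^t}(\pi\lambda/4)}\,dt\Big)^2\le|\nu|\int N_{A^t}(\pi\lambda/4)\,dt.$$

Insert this and the inductive bound for $\nu^-$ into Proposition 4.2. Then apply (7) at $\pi\lambda/4$.

Finally take the uniform law on $[0,1]^d$. Here $N_A(\lambda)=(1+\lambda)^d$. By (1), $S_\lambda\ge E\operatorname{vol}_d(B/\lambda)^{-1/2}=(\pi\lambda/4)^{d/2}$. Letting $\lambda\to\infty$ shows that the constant cannot be lowered. ∎

### 8.4 Proof of Theorem 5.1

We allow $U$ to have any rank. If the rank is less than $k$, then $V_U=\infty$ and $s=\gamma=0$. For $k=0$ we set $s=\gamma=1$.

**Passing to the limit.** Let $\nu_U$ be the image under $U$ of Lebesgue measure on $[0,1]^k$. It is log-concave. By (1),

$$\lambda^{-k/2}S_\lambda(\nu_U)=\int_{[0,1]^k}E\Big[\operatorname{vol}_k\big\{y\in\lambda([0,1]^k-z):Uy\in B\big\}^{-1/2}\Big]dz.$$

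For interior $z$ the volume increases to $V_U$ as $\lambda\to\infty$. The left side is finite at $\lambda=1$, so dominated convergence gives $\lambda^{-k/2}S_\lambda(\nu_U)\to s(U)$. The same argument with exponent $-1$ gives $\lambda^{-k}N_{U[0,1]^k}(\lambda)\to EV_U^{-1}$. This is the determinant formula in (2).

Take a nonzero row of $U$. After reordering the rows and rotating $\mathbb R^k$, we may assume it is $u_d=(0,\dots,0,c)$ with $c>0$. *Deleting* this row gives a matrix $U'$. *Contracting* it gives the matrix $U''$ obtained by also removing the last column. Expanding the determinants shows that

$$\gamma(U)=\gamma(U')+c\,\gamma(U'').\tag{8}$$

We have $\nu_U^-=\nu_{U'}$. For $0<t<c$, the slice $(\nu_U)_t$ is $1/c$ times a translate of $\nu_{U''}$. Proposition 4.2 therefore applies with $T=\sqrt c\,S_\lambda(\nu_{U''})$. Dividing by $\lambda^k$ and letting $\lambda\to\infty$ gives

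$$\frac4{4+\pi}\,c\,s(U'')^2\le s(U)^2-s(U')^2\le\frac\pi4\,c\,s(U'')^2.\tag{9}$$

**The two bounds.** Define the deficit $\delta(U)=(\pi/4)^k\gamma(U)-s(U)^2$, where $k$ is the number of columns. By (8) and (9),

$$\delta(U)\ge\delta(U')+\frac\pi4\,c\,\delta(U'').\tag{10}$$

The deficit is zero when there is no nonzero row. Induction on $d$ gives $\delta\ge0$, which is the upper bound.

When $k=1$ and $U\neq0$, the length $V_U$ is a sum of two independent exponentials of rate $\gamma(U)$. Hence $s^2=\frac\pi4\gamma$. For $k\ge2$ the lower bound follows from this case, (8) and the left side of (9), by induction on $d$.

**Equality.** Replacing $U$ by $UC$, with $C$ invertible, multiplies both $s^2$ and $\gamma$ by $|\det C|$. Changing the sign of a row preserves the law of $V_U$. So does replacing two rows that point the same way by their sum, since this superposes two Poisson processes. If the nonzero rows lie on $k$ lines, these operations reduce $U$ to the identity matrix together with zero rows. Then $g=(\pi/4)^k$.

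Suppose instead that there are more than $k$ lines. Choose a basis among the rows, and one further row that has at least two nonzero coordinates in this basis. Delete all other rows. Then contract $k-2$ of the basis rows, keeping two on which the further row has nonzero coordinates. After a linear change of variables, the remaining rows are $(1,0)$, $(0,1)$ and $(a,b)$ with $ab\ne0$. For any $\varepsilon\in(0,1)$ we can split the last row into $\varepsilon(a,b)$ and $(1-\varepsilon)(a,b)$, and delete the second part. By (10), it suffices to show that the rows

$$(1,0),\quad(0,1),\quad\varepsilon(a,b)$$

have positive deficit for some $\varepsilon$. For these rows $\gamma=1+\varepsilon(|a|+|b|)$.

The first two rows produce a rectangle whose sides are independent with density $le^{-l}$, and the origin is uniform in it. Averaging over the position of the origin gives

$$s=E\sum_{\text{pieces}}\sqrt{\text{area}}.$$

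The pieces are those into which $[0,E_1]\times[0,E_2]$ is cut by the lines $az_1+bz_2=t$, where $t$ runs over a Poisson process of rate $\varepsilon$.

The function $\sqrt x+\sqrt y-\sqrt{x+y}$ increases in both arguments. So each cut adds at most what it would add to the uncut rectangle. Let $\Phi$ be the distribution function of $az_1+bz_2$ for $z$ uniform in the rectangle. Then

$$s\le\frac\pi4+\varepsilon\,E\Big[\sqrt{E_1E_2}\int\kappa(\Phi(t))\,dt\Big].$$

The density of $\Phi$ is a symmetric trapezoid with base $\ell=|a|E_1+|b|E_2$, and it vanishes at both ends. On the left half, $\Phi$ is convex and lies below its chord, strictly so near the end. The function $\kappa$ is symmetric about $\frac12$ and strictly increasing on $[0,\frac12]$. It follows that

$$\int\kappa(\Phi(t))\,dt<\ell\int_0^1\kappa(y)\,dy=\frac\ell3.$$

Also $E[\sqrt{E_1E_2}\,\ell/3]=\frac\pi8(|a|+|b|)$. Hence $s\le\frac\pi4(1+\varepsilon c')$ for a constant $c'<(|a|+|b|)/2$ that does not depend on $\varepsilon$. For small $\varepsilon$ this gives $s^2<(\pi/4)^2\gamma$. ∎

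### 8.5 Proof of Corollary 5.2

Define $s(\mu)$, $\gamma(\mu)$, $g(\mu)$ and $\delta(\mu)$ from the volume $V_0$ of the cell containing the origin. A finitely supported $\mu$ corresponds to the matrix with rows $\mu(\{u\})u$. In general $\gamma(\mu)=\frac1{k!}\int|\det(u_1,\dots,u_k)|\,d\mu^{\otimes k}$, the volume of the associated zonoid [20, Section 10.3].

Suppose $\mu_i\to\mu$ weakly, with equal total masses. Then $\gamma(\mu_i)\to\gamma(\mu)$. Couple the processes so that they share their offsets $t$ and each normal converges almost surely. The limiting cell is a bounded polytope with the origin in its interior, and only finitely many offsets lie in any bounded set. So the volumes converge almost surely. The variables $V_0^{-1/2}$ have bounded second moments $\gamma(\mu_i)$, and hence $s(\mu_i)\to s(\mu)$.

Discretizing $\mu$ now proves both bounds. If $\mu'\le\mu$ and both supports span $\mathbb R^k$, discretizing them by the same maps and using (10) shows that $\delta(\mu')\le\delta(\mu)$.

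If $\mu$ is supported on $k$ lines, equality holds by Theorem 5.1. Otherwise its support contains pairwise nonparallel vectors $u_0,\dots,u_k$ that span $\mathbb R^k$. Restrict $\mu$ to small disjoint caps around them, and scale the restrictions down to a common mass $c$. Their sum is a measure $\mu'\le\mu$. As the caps shrink, $\mu'/c$ converges to the sum of unit masses at the $u_i$. Since $g$ is invariant under scaling of the measure, Theorem 5.1 gives $g(\mu')<(\pi/4)^k$ for small caps. Therefore $\delta(\mu)\ge\delta(\mu')>0$. ∎

### 8.6 Proof of Theorem 5.3

*Step 1: counting leaves.* We claim that

$$\limsup_{\lambda\to\infty}\lambda^{-k}EK_\lambda\le m(M).\tag{11}$$

For convex $M$ this follows from $EK_\lambda=N_M(\lambda)$, whose leading term is $\lambda^km(M)$.

For a manifold we count cells of the Poisson grid. Fix $R\ge1$ and let $M_x=\{y\in M:|y-x|\le R/\lambda\}$. Uniformly in $x$, its volume is $(1+o(1))\,b_k(R/\lambda)^k$, where $b_k$ is the volume of the unit ball in $\mathbb R^k$. A cell containing $y\in M$ meets $M_x$ for every $x\in M_y$. Hence

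$$(1+o(1))\,b_k(R/\lambda)^k\,EK_\lambda\le\int_ME\,\#\{\text{cells meeting }M_x\}\operatorname{vol}_k(dx).$$

Let $A(x)$ be the closed $\varepsilon$-neighbourhood in $\mathbb R^d$ of the disc of radius $R$ in the tangent space at $x$. For large $\lambda$ its interior contains $\lambda(M_x-x)$, for all $x$. The integrand is then at most $N_{A(x)}(1)$. As $\varepsilon\downarrow0$ this decreases to $\gamma(U_x)b_kR^k+O(R^{k-1})$, with a constant that is uniform in $x$. Letting $\lambda\to\infty$, then $\varepsilon\to0$, then $R\to\infty$ proves (11).

*Step 2: the leaf of a point.* Fix $\tau\geq0$, and let $\mathcal T$ be the tree at lifetime $\tau$, with leaves $I^\tau(x)$. By the Markov property, for each $x$ the pair $(\mathcal T,I(x))$ has the law obtained by setting

$$I(x)=I^\tau(x)\cap\big(x+B/(\lambda-\tau)\big),$$

with $B$ independent of $\mathcal T$. We use this representation in expectations that involve a single $x$.

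Put $\xi_\lambda(x)=\lambda^{-k}/m(I(x))$. Almost surely $x$ lies on no cut of $\mathcal T$. For $m$-almost every $x$, the set $\lambda(M-x)$ converges locally in $C^1$ to the tangent space. The boundary of $B$ meets that space in a null set, since $B$ is convex with 0 in its interior. Therefore

$$\xi_\lambda(x)\to\xi(x):=\frac1{\gamma(U_x)V_{U_x}}\qquad(m\otimes P)\text{-almost everywhere.}$$

The limit is independent of $\mathcal T$, with $E\xi(x)=1$ and $E\sqrt{\xi(x)}=\sqrt{g(x)}$. By (1), $\int E\xi_\lambda\,dm=\lambda^{-k}EK_\lambda$. So (11), Fatou's lemma and Scheffé's lemma give

$$\xi_\lambda\to\xi\quad\text{in }L^1(m\otimes P).\tag{12}$$

*Step 3: random sampling.* Let $\beta_j=E[Y\mid X\in I_j]$, and let $L_j$ be binomial with parameters $n$ and $p_j$. Then $nR_{\rm rand}=E\sum_jh_n(I_j)$, where

$$h_n(I_j)=np_j\Big(\sigma_j^2\,E\Big[\frac{\mathbf 1(L_j>0)}{L_j}\,\Big|\,p_j\Big]+\beta_j^2(1-p_j)^n\Big).$$

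The inequality $\mathbf 1(L>0)/L\le2/(L+1)$ shows that $h_n\le2\sigma_j^2+\beta_j^2$, which is bounded. Almost everywhere, the leaf $I(x)$ shrinks to $x$ while $nP_X(I(x))\to\infty$. So $h_n(I(x))\to\sigma^2(x)$. By (1) and (12),

$$\frac n{\lambda^k}R_{\rm rand}=\int E\big[\xi_\lambda(x)\,h_n(I(x))\big]\,m(dx)\to\int\sigma^2\,dm.$$

*Step 4: a law of large numbers.* Let $h\geq0$ be a bounded function of a leaf such that $h(I)\to h_0(x)$ whenever $I$ shrinks to $x$. We claim that

$$Z_\lambda(h):=\lambda^{-k/2}\sum_j\sqrt{v_j}\,h(I_j)\to\int\sqrt g\,h_0\,dm\quad\text{in }L^2.\tag{13}$$

We have $Z_\lambda=\int\sqrt{\xi_\lambda(x)}\,h(I(x))\,m(dx)$. In the representation of Step 2, (12) shows that the integrand converges to $\sqrt\xi\,h_0$ in $L^2(m\otimes P)$. Since $\xi$ is independent of $\mathcal T$, the conditional mean $E[Z_\lambda\mid\mathcal T]$ converges in $L^2$ to the right side of (13).

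Given $\mathcal T$, the contributions of its leaves $C$ to $Z_\lambda$ are independent. By Cauchy–Schwarz, the square of the contribution of $C$ is at most $\|h\|_\infty^2\lambda^{-k}m(C)$ times the number of leaves of positive mass inside $C$. Summing over $C$ and using (12),

$$E\operatorname{Var}(Z_\lambda\mid\mathcal T)\le\|h\|_\infty^2\int E\big[m(I^\tau(x))\,\xi_\lambda(x)\big]\,m(dx)\to\|h\|_\infty^2\int E\,m(I^\tau(x))\,m(dx).$$

The last integral tends to 0 as $\tau\to\infty$. Since $\tau$ was arbitrary, (13) follows.

*Step 5: the two allocations.* Take

$$h_1(I_j)=\sigma_j\sqrt{p_j/v_j},\qquad h_2(I_j)=p_j/v_j,\qquad h_3(I_j)=\sigma_j^2.$$

These are bounded, with limits $\sigma\sqrt\rho$, $\rho$ and $\sigma^2$. Substituting each allocation into $\sum_jp_j\sigma_j^2/n_j$ gives

$$\frac n{\lambda^k}R_{\rm orc}=E\big[Z_\lambda(h_1)^2\big],\qquad\frac n{\lambda^k}R_{\rm alg}=E\big[Z_\lambda(h_2)Z_\lambda(h_3)\big].$$

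Both limits follow from (13). ∎

### 8.7 Proof of Corollary 5.4

The oracle minimizes the variance term for each tree, so $R_{\rm orc}\le R_{\rm alg}$. By Theorem 5.3, the limit of $R_{\rm alg}/R_{\rm rand}$ is a product of two weighted averages of $\sqrt g$. It is at most $(\pi/4)^k$ by Theorem 5.1, and it equals $g$ when $g$ is constant.

For the equality statement, Cauchy–Schwarz gives

$$\lim\frac{R_{\rm orc}}{R_{\rm rand}}=\frac{\big(\int\sigma\sqrt{g\rho}\,dm\big)^2}{\int\sigma^2\,dm}\le\int g\rho\,dm\le\Big(\frac\pi4\Big)^k.$$

The second inequality is an equality exactly when $g=(\pi/4)^k$ almost everywhere. In that case the first is an equality exactly when $\sigma^2$ is proportional to $\rho$. ∎
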